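# Exact Sampling from the Perturbed Unified Skew-Normal Posterior and the Price of the Logit Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Gaussian prior, one truncated Gaussian vector yields one exact draw from a probit posterior. We ask how many such vectors an exact draw from a logit posterior costs. Let $n$ be the sample size, let $\lambda$ be the smallest eigenvalue of the prior covariance of the linear predictors, and set $\tau^2=n/\lambda$. For a centered prior and $\tau<1$, we give a rejection sampler that uses on average at most $e^{\pi^2\tau^2/6}\,\pi\tau/\sin(\pi\tau)$ of them, for every design and every response vector. For $\tau>1$, every method that selects and rescales a probit latent vector has exponential worst-case cost, and ours attains the optimal exponent. By contrast, on well-conditioned designs, the Unified Skew-$t$ importance sampler needs about $\exp(cn/\sqrt\lambda)$ draws, however it is tuned. We also find the asymptotically exact range of the Bayes factor between the logit and probit links, which has a transition at the same point $\lambda=n$.

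*Keywords:* Bayes Factor; Exact Simulation; Kolmogorov Distribution; Logistic Regression.

## 1 Introduction

The logit and probit links give similar fits to binary data, but their posteriors are not equally easy to simulate. Durante (2019) showed that a Gaussian prior and a probit likelihood give a Unified Skew-Normal (SUN) posterior. One exact draw from it requires one $n$-dimensional Gaussian vector truncated to an orthant, usually generated as in Botev (2017). This is most useful when the number $p$ of covariates exceeds $n$.

Onorati and Liseo (2022) extended conjugacy to all links that are Gaussian scale mixtures, through the Perturbed SUN (pSUN) family. The logit link is one of these (Andrews and Mallows, 1974; Stefanski, 1991). Exact sampling did not carry over, because the posterior of the latent variances involves an orthant probability. They proposed a Gibbs sampler, and an importance sampler, pSUN-IS, whose proposal is a shifted and randomly rescaled probit posterior.

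Other standard methods are also approximate. They include data augmentation (Holmes and Held, 2006; Polson et al., 2013) and Gaussian importance sampling (Chopin and Ridgway, 2017). Lee and Zhang (2024) and Ascolani and Zanella (2025) give non-asymptotic mixing bounds for data augmentation in binary regression.

We ask whether a bounded number of truncated Gaussian vectors can yield an *exact* logit draw as $n$ and $p$ grow. We know of no earlier result of this kind. Our findings are the following.

1. There is an exact rejection sampler for scale mixture links that evaluates no orthant probability. For the logit link its cost has a sharp worst-case threshold at $\lambda=n$. The simulation settings with $p>n$ and a Gaussian prior in Onorati and Liseo (2022) lie on the favorable side.
2. No tuning of pSUN-IS achieves this. For $p$ a large enough multiple of $n$, it needs $e^{c\sqrt n}$ draws where the exact sampler needs $O(1)$.
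3. If $\lambda^2\gg n$, no data set can give appreciable evidence for probit over logit. If $\lambda>n$, we find the largest possible evidence for logit, asymptotically. Earlier comparisons of the two links include Chambers and Cox (1967) and Kim (1997).

We also generate the truncated vectors exactly in polynomial time, so the first result yields a bound on total running time.

Several ingredients are borrowed. Scale invariance of the orthant underlies parameter expansion (Liu and Wu, 1999). The angular Gaussian law (Tyler, 1987) was used as a rejection envelope by Kent et al. (2018). Our convexity step is the one behind the Khintchine inequalities for Gaussian mixtures of Eskenazis et al. (2018). Tilting one randomly chosen component is familiar from rare event simulation (Owen et al., 2019).

Section 2 presents the sampler, Section 3 treats the logit link, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Materials at the end.

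## 2 The Direction of the Latent Vector

Let $\beta\sim N_p(0,\Omega)$. Given $\beta$, the responses are independent with
$$\mathrm P(Y_i=1\mid\beta)=\Lambda(X_i'\beta),\qquad \Lambda(x)=\int_0^\infty\Phi(x/\sqrt v)\,dQ(v).$$
Set $B_y=2\,\mathrm{diag}(y)-I_n$, $A=B_yX$ and $K=A\Omega A'$. The eigenvalues of $K$ are those of $X\Omega X'$, so they do not depend on $y$. Unless otherwise stated,
$$n\ge3,\qquad K\succeq\lambda I_n\ \text{ with }\lambda>0,\qquad \tau^2=n/\lambda .$$

Let $V_1,\dots,V_n$ be i.i.d. from $Q$, with mean $\kappa$. Let $T\mid V\sim N_n(0,\mathrm{diag}(V))$, with $(V,T)$ independent of $\beta$, and put $U=A\beta+T$. The likelihood is $\mathrm P(U>0\mid\beta)$. Thus the pSUN posterior is the law of $\beta$ given $U>0$, and the marginal likelihood is $m=\mathrm P(U>0)$. Given $V$, the vector $U$ is Gaussian with covariance $\Sigma_V=K+\mathrm{diag}(V)$.

A *cone draw* is a draw from $N_n(0,K)$ conditioned on the positive orthant. We write $m_0$ for the probability of this orthant under $N_n(0,K)$. The probit sampler of Durante (2019) performs the same operation with $K+I_n$ in place of $K$.

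Write a nonzero vector as $rd$, with $r>0$ and $d'K^{-1}d=1$. The data constrain only the *direction* $d$ of $U$. Let $\nu$ be the law of the direction of a $N_n(0,K)$ vector. Integrating out $r$ shows that, given $V$, the direction of $U$ has $\nu$-density
$$g(d,V)=\left(\frac{\det K}{\det\Sigma_V}\right)^{1/2}\big(d'\Sigma_V^{-1}d\big)^{-n/2}.\tag{1}$$
Given $(d,V)$, we have $r^2\,d'\Sigma_V^{-1}d\sim\chi^2_n$. Define
$$a=K^{-1}d,\qquad w_i=\frac{a_i^2}{|a|^2},\qquad h(v)=\Big(1+\frac v\lambda\Big)^{(n-1)/2},\qquad M_{n,\lambda}=\mathrm E\,h(V_1),$$
and assume $M_{n,\lambda}<\infty$. The next result bounds the joint effect of the $n$ latent variances by the effect of a single one.

**Theorem 1.**

A. *For all $d$ and $V$,*
$$g(d,V)\le H(d,V):=\sum_{i=1}^n w_i\,h(V_i).$$

B. *For every $y$,*
$$e^{-\kappa\,\mathrm{tr}(K^{-1})/2}\le m/m_0\le M_{n,\lambda}.$$
*For each $n$ and $\lambda$, the supremum of $m/m_0$ over $K\succeq\lambda I_n$ equals $M_{n,\lambda}$.*

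**Proof:** Section S.1.

### 2.1 Sampling from the pSUN posterior

The envelope $H$ is a mixture in which each component alters only one variance. It is therefore easy to simulate.

> **Exact pSUN sampler**
>
> 1. Generate a cone draw and let $d$ be its direction.
> 2. Choose an index $I$ with $\mathrm P(I=i)=w_i$.
> 3. Draw $V_I$ from $h(v)\,dQ(v)/M_{n,\lambda}$ and the other $V_i$ independently from $Q$.
> 4. Accept with probability $g(d,V)/H(d,V)$. Otherwise return to step 1.
> 5. Draw $G\sim\chi_n^2$ and set $U=d\,\{G/(d'\Sigma_V^{-1}d)\}^{1/2}$.
> 6. Return $\beta\sim N_p\big(\Omega A'\Sigma_V^{-1}U,\ \Omega-\Omega A'\Sigma_V^{-1}A\Omega\big)$.

**Theorem 2.** *The output has exactly the posterior distribution. The number of cone draws is geometric, with mean*
$$M_{n,\lambda}\,\frac{m_0}{m}\ \le\ M_{n,\lambda}\,e^{\kappa\,\mathrm{tr}(K^{-1})/2}\ \le\ M_{n,\lambda}\,e^{\kappa\tau^2/2}.$$

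**Proof:** Section S.2.

The last bound does not involve $y$, $p$ or the largest eigenvalue of $K$. Step 4 needs one Cholesky factorization of $\Sigma_V$. For diagonal $\Omega$, step 6 then takes $O(np)$ operations (Bhattacharya et al., 2016).

## 3 Bayesian Logistic Regression

From now on $\Lambda$ is the logistic CDF and $Q$ is the logistic Kolmogorov law, with density $\mathrm{lk}$. The logistic characteristic function is $\prod_{k\ge1}(1+u^2/k^2)^{-1}$. Hence $V_1$ is distributed as $\sum_{k\ge1}2E_k/k^2$, where the $E_k$ are independent standard exponentials. It follows that $\kappa=\pi^2/3$, that $\mathrm{Var}(V_1)=2\pi^4/45$, and that
$$M_\infty(x):=\mathrm E\,e^{x^2V_1/2}=\frac{\pi x}{\sin\pi x}=\exp\Big\{\sum_{k\ge1}\frac{\zeta(2k)}{k}x^{2k}\Big\},\qquad |x|<1.\tag{2}$$

### 3.1 The cost of an exact draw

Fix any probit variances $v\in[0,\infty)^n$. A *selection rule* examines i.i.d. draws from $N_n(0,K+\mathrm{diag}(v))$ conditioned on the positive orthant. It stops at a possibly randomized stopping time $N$ and returns a positive multiple of one of the draws seen. It is *exact* if its output has the logit posterior law of $U$. Steps 1–5 above form an exact selection rule with $v=0$.

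**Theorem 3.**

A. *If $\tau<1$, the expected number of cone draws used by the exact pSUN sampler is at most*
$$\frac{\pi\tau}{\sin\pi\tau}\,e^{\pi^2\tau^2/6}.\tag{3}$$

B. *Let $n\to\infty$ with $\tau$ fixed. If $\tau<1$, then $M_{n,\lambda}\to M_\infty(\tau)$. If $\tau>1$, then*
$$\frac1n\log M_{n,\lambda}\to J(\tau):=\log\tau-\frac{1-\tau^{-2}}2>0.$$

C. *If $K=\lambda I_n$, then for every $v$ every exact selection rule satisfies $\mathrm E N\ge M_{n,\lambda}\,e^{-\pi^2\tau^2/6}$.*

**Proof:** Section S.3.

Thus, for every $n$, the worst-case cost of our sampler is optimal among selection rules up to the factor $e^{\pi^2\tau^2/3}$.

The proof also gives $\mathrm{lk}(v)\le e^{-v/2}$. For $\tau<1$, the tilted variable in step 3 can therefore be drawn by rejection from the envelope $e^{-(1-\tau^2)v/2}$. The acceptance probability is at least $(1-\tau^2)/2$, and the series method of Devroye (1986) decides acceptance exactly.

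### 3.2 Importance sampling on the coefficients

With a centered prior, the pSUN-IS proposal is the law of
$$\xi^\star+\sqrt S\,\beta_v .\tag{4}$$
Here $\xi^\star$ is a fixed shift, and $\beta_v$ has density proportional to $\phi_\Omega(\beta)\prod_i\Phi\big((A\beta)_i/\sqrt{v_i}\big)$. The scale $S$ is an independent Inverse Gamma variable. Onorati and Liseo (2022) prove that the importance weights are bounded for each data set. We show that the proposal can nevertheless miss almost all of the posterior mass.

Write $\mathrm{Aff}(f,q)=\int\sqrt{fq}$ for the Hellinger affinity.

**Theorem 4.** *For each $\Gamma\ge1$ there are $c,C,\lambda_0>0$ with the following property. Suppose $\lambda\ge\lambda_0$ and $\lambda I_n\preceq K\preceq\Gamma\lambda I_n$. Let $f$ be the logit posterior and $q$ the density of (4). For every $y$, every $\xi^\star$, every $v\in(0,\infty)^n$ and every law of $S>0$,*
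$$\mathrm{Aff}(f,q)\le\varepsilon:=C\sqrt n\,\exp\big(-cn/\sqrt\lambda\big).$$

**Proof:** Section S.4.

The set $\{f>q\}$ then has posterior probability at least $1-\varepsilon$ and proposal probability at most $\varepsilon$. A sample of size $o(1/\varepsilon)$ misses it with probability tending to one, and no weighting can repair this. By Hölder's inequality, the limiting effective sample size per draw, $(\int f^2/q)^{-1}$, is at most $\varepsilon^2$.

### 3.3 Logit versus probit

Let $m_L$ be the logit marginal likelihood, and let $m_G$ be the probit one with $V_i\equiv\pi^2/3$. This is the calibration of Onorati and Liseo (2022). Put $\mathrm{BF}=m_L/m_G$, with the same covariates in both models.

**Theorem 5.**

A. *For every design and every $y$, $\mathrm{BF}\ge e^{-8n/\lambda^2}$. If $\tau<1$, then also*
$$\mathrm{BF}\le e^{8n/\lambda^2}\,\frac{\pi\tau}{\sin\pi\tau}\,e^{-\pi^2\tau^2/6}.$$

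B. *Let $n\to\infty$ with $\tau$ fixed, and take extrema over all data sets with $K\succeq\lambda I_n$. Then $\inf\mathrm{BF}\to1$, and*
$$\sup\mathrm{BF}\to\frac{\pi\tau}{\sin\pi\tau}\,e^{-\pi^2\tau^2/6}\quad(\tau<1),\qquad \frac1n\log\sup\mathrm{BF}\to J(\tau)\quad(\tau>1).$$

**Proof:** Section S.5.

### 3.4 Generating the cone draws

Any exact truncated Gaussian sampler can be used in step 1. To bound the running time we use coupling from the past (Propp and Wilson, 1996), which Philippe and Robert (2003) applied earlier to positive Gaussian vectors.

Our construction combines three known devices. They are the independence step of Murdoch (2000), a contracting quantile coupling as in Qin and Hobert (2022), and the multishift coupler of Wilson (2000). We count real arithmetic operations, standard univariate draws and univariate quantile evaluations.

**Theorem 6.** *Let $\psi$ be either $\mathbb I_{(0,\infty)}$ or $\Lambda$, and let $\lambda I_n\preceq K\preceq\Gamma\lambda I_n$. Given the spectral decomposition of $K$, an exact draw from the density proportional to $\phi_K(\eta)\prod_i\psi(\eta_i)$ takes $O(\Gamma n^2\log(\Gamma n))$ expected operations. The quantiles used are those of the densities proportional to $\phi_{\lambda/2}(x-z)\psi(x)$.*

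**Proof:** Section S.6.

For cone draws these quantiles need only $\Phi$ and $\Phi^{-1}$. The case $\psi=\Lambda$ gives an exact logit sampler with no restriction on $\tau$. It is not a selection rule, and it assumes access to logistic-normal integrals and their inverses, which have no closed form. Its cost also grows with $\Gamma$. Section S.6 extends it to singular $K$, with $\Gamma=1+n\|K\|$.

## 4 Examples

### 4.1 Gaussian designs

Let the $X_{ij}$ be i.i.d. $N(0,\sigma^2)$, let $\Omega=\omega I_p$, and let $p/n\to\gamma>1$. Take $\lambda=\lambda_{\min}(K)$. By Bai and Yin (1993), almost surely the condition number of $K$ stays bounded and $\tau^2\to\{\sigma^2\omega(\sqrt\gamma-1)^2\}^{-1}$. Suppose that
$$\gamma>\Big(1+\frac1{\sigma\sqrt\omega}\Big)^2 .$$
Then, simultaneously for all $y$, an exact logit draw takes $O(1)$ cone draws and $O(n^3)$ expected operations. By Theorem 4, pSUN-IS needs at least $e^{c\sqrt n}$ draws. For the values $\sigma=0.5$ and $\omega=52.64$ of Onorati and Liseo (2022), the condition holds when $\gamma\ge1.63$.

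### 4.2 The coverage study of Onorati and Liseo

Their designs have centered columns and an intercept, so $\lambda\approx\min\{52.64\,n,\ 13.16(\sqrt p-\sqrt n)^2\}$. The table evaluates (3) at this approximate value; it is not a new simulation. The last column is computed from their reported mean effective sample sizes.

| $n$ | $p$ | $\lambda$ | Bound (3): draws per exact draw | pSUN-IS: draws per effective draw |
|---|---|---|---|---|
| 50 | 500 | 2632 | 1.07 | 2.20 |
| 50 | 1000 | 2632 | 1.07 | 2.75 |
| 100 | 500 | 2011 | 1.18 | 2.56 |
| 100 | 1000 | 5264 | 1.07 | 3.02 |
| 200 | 500 | 889 | 2.17 | 3.41 |
| 200 | 1000 | 4021 | 1.18 | 3.59 |

At these values of $\lambda$, Theorem 5 places the Bayes factor between $0.997$ and $1.04$ for all $2^n$ response vectors.

## 5 Conclusion

When $n/\lambda$ stays below a constant smaller than one, an exact logit draw costs a bounded number of truncated Gaussian vectors. The gain comes from comparing the two models through the direction of the latent vector. Their posteriors for the coefficients can be nearly singular in the same regime.

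Two questions remain open. The lower bound of Theorem 3 concerns selection rules, and an adaptive use of probit draws might pass the threshold at a cost free of the condition number. We also do not treat nonzero prior means or shrinkage priors with independent scales.

## Supplementary Materials: Proofs of Theorems

We use the notation
$$e=K^{-1/2}d,\qquad B=K^{-1/2}\mathrm{diag}(V)K^{-1/2},\qquad b=e'Be=\sum_ia_i^2V_i .$$
Then $|e|=1$ and $|a|^2=e'K^{-1}e\le1/\lambda$. Equation (1) becomes
$$g(d,V)=\det(I+B)^{-1/2}\,F(V),\qquad F(V)=\{e'(I+B)^{-1}e\}^{-n/2}.$$
Moreover,
$$m=\int_{d>0}\mathrm E\,g(d,V)\,d\nu,\qquad m_0=\nu(d>0).\tag{5}$$

### S.1 Proof of Theorem 1

**Proof of A.** The Cauchy–Schwarz inequality gives $e'(I+B)^{-1}e\ge(1+b)^{-1}$. Since $B\succeq0$, we also have $\det(I+B)\ge1+\|B\|\ge1+b$. Hence
$$g(d,V)\le(1+b)^{(n-1)/2}\le\Big\{\sum_iw_i(1+V_i/\lambda)\Big\}^{(n-1)/2}\le H(d,V).$$
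The last step is Jensen's inequality, which applies because $n\ge3$.

**Proof of B.** For each $d$, $\mathrm E H(d,V)=M_{n,\lambda}$, so (5) gives the upper bound. Since $F\ge1$, we have $g\ge\exp(-\mathrm{tr}B/2)$. Jensen's inequality and $\mathrm E\,\mathrm{tr}B=\kappa\,\mathrm{tr}(K^{-1})$ give the lower bound.

For sharpness, note that every positive definite $K$ occurs: take $X=K^{1/2}$, $\Omega=I_n$ and $y=(1,\dots,1)$. Fix a vector $u$ with positive entries and $|u|^2<1/\lambda$. Set $K^{-1}=uu'+\epsilon I_n$, so that $K\succeq\lambda I_n$ for small $\epsilon$.

Every direction $d>0$ satisfies $1\ge u'd\ge|d|\min_iu_i$. These directions are therefore bounded as $\epsilon\to0$. Uniformly over them, $u'd\to1$ and $e\to u/|u|$. Also
$$B\to\Big(\sum_iu_i^2V_i\Big)\frac{uu'}{|u|^2}.$$
Thus $g\to(1+\sum_iu_i^2V_i)^{(n-1)/2}$ uniformly in $d>0$, for each $V$. Since $g\le\sum_ih(V_i)$, dominated convergence gives
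$$\frac m{m_0}\to\mathrm E\Big(1+\sum_iu_i^2V_i\Big)^{(n-1)/2}.\tag{6}$$
The right side tends to $M_{n,\lambda}$ as $u\to(\lambda^{-1/2},0,\dots,0)$. ∎

### S.2 Proof of Theorem 2

Sum over the index $I$. Steps 1–3 generate $(d,V)$ with density $\mathbb I_{\{d>0\}}H/(m_0M_{n,\lambda})$ with respect to $\nu\otimes Q^n$. Step 4 is valid by Theorem 1.A, and accepted pairs have sub-probability density
$$\mathbb I_{\{d>0\}}\,g(d,V)/(m_0M_{n,\lambda}).$$
This is proportional to the posterior density of $(d,V)$. By (5), its total mass is $m/(m_0M_{n,\lambda})$.

The event $U>0$ depends only on $d$. The conditional laws of $r$ given $(d,V)$, and of $\beta$ given $(U,V)$, are therefore the same under the prior and the posterior. Steps 5 and 6 draw from these laws. The bounds on the mean follow from Theorem 1.B and $\mathrm{tr}(K^{-1})\le\tau^2$. ∎

### S.3 Proof of Theorem 3

**Proof of A.** We have $h(v)\le e^{\tau^2v/2}$. Apply (2) and Theorem 2.

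**Proof of B.** For $\tau<1$, use $h(v)\to e^{\tau^2v/2}$ and dominated convergence.

For $\tau>1$, write $V_1=2E_1+V'$, where $\mathrm E\,e^{V'/2}=\prod_{k\ge2}(1-k^{-2})^{-1}=2$. Then
$$e^{v/2}\,\mathrm{lk}(v)=\tfrac12\,\mathrm E\big(e^{V'/2}\,\mathbb I_{\{V'<v\}}\big),$$
which increases to $1$ as $v\to\infty$. Substitute $v=nx$ in the integral defining $M_{n,\lambda}$. Laplace's method gives
$$\frac1n\log M_{n,\lambda}\to\max_{x\ge0}\ \tfrac12\{\log(1+\tau^2x)-x\}.$$
The maximum is attained at $x=1-\tau^{-2}$ and equals $J(\tau)$.

**Proof of C.** For $K=\lambda I_n$, all the orthant probabilities involved equal $2^{-n}$. The target and proposal laws of the direction therefore have density ratio $\mathrm E\,g(d,V)/g(d,v)$. This ratio is continuous on the closed orthant, by dominated convergence.

Choose $i$ minimizing $v_i$, and let $d$ point along the $i$-th axis. Then
$$g(d,V)=h(V_i)\prod_{j\ne i}(1+V_j/\lambda)^{-1/2}.$$
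The choice of $i$ gives $g(d,v)\le1$. Independence and Jensen's inequality give $\mathrm E\,g(d,V)\ge M_{n,\lambda}e^{-\kappa\tau^2/2}$.

We finish with the classical optimality argument for rejection sampling (Letac, 1975). Let $d_1,d_2,\dots$ be the proposed directions. For any set $D$ of directions, Wald's identity gives
$$\mathrm P(\text{output direction}\in D)\le\mathrm E\sum_{j\le N}\mathbb I_{\{d_j\in D\}}=\mathrm EN\cdot\mathrm P(d_1\in D).$$
Hence $\mathrm EN$ is at least the supremum of the density ratio. ∎

### S.4 Proof of Theorem 4

Constants in this proof depend only on $\Gamma$. The affinity cannot decrease under the map $\beta\mapsto\eta=A\beta$, so we work with $\eta$. The target is now
$$f(\eta)\propto\phi_K(\eta)\prod_i\Lambda(\eta_i).$$
Given $S=s$, the proposal is
$$q_s(\eta)=s^{-n/2}f_v\big((\eta-\delta)/\sqrt s\big),\qquad f_v(x)\propto\phi_K(x)\prod_i\Phi(x_i/\sqrt{v_i}),$$
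where $\delta=A\xi^\star$.

*Step 1: extreme scales.* We have $\phi_K\ge\Gamma^{-n/2}\phi_{\lambda I}$, and each link factor is at least $1/2$ on the positive orthant. So both normalizing constants are at least $D^{-n}$, where $D=4\sqrt\Gamma$. Hence $f\le D^n\phi_K$ and $q_s\le D^n\phi_{sK}(\cdot-\delta)$. The formula for the affinity of two Gaussian laws gives
$$\mathrm{Aff}(f,q_s)\le D^n\Big(\frac{2\sqrt s}{1+s}\Big)^{n/2}\le e^{-n|\log s|/8}\quad\text{if }|\log s|\ge s_0:=8\log(\sqrt2D).\tag{7}$$

*Step 2: many margins are slightly negative.* Let $R=\{i:\eta_i\in[-1,0]\}$. We claim that
$$|\eta|^2\le C_1\lambda n\qquad\text{and}\qquad|R|\ge c_1n/\sqrt\lambda,\tag{8}$$
except with posterior probability at most $2e^{-cn/\sqrt\lambda}$.

Under the prior, write $\eta=z+\sqrt\lambda\,Z$, with $z\sim N_n(0,K-\lambda I)$ and an independent $Z\sim N_n(0,I)$. The posterior law of $(z,\eta)$ is at most $D^n$ times its prior law. By the chi-square tail bound, for $C_1$ large, both $|z|^2$ and $|\eta|^2$ are at most $C_1\lambda n$ outside an event of posterior probability at most $e^{-n}$.

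Given $z$, the $\eta_i$ are independent under the posterior. Their densities are proportional to $\phi_\lambda(x-z_i)\Lambda(x)$, with normalizing constants at most one. If $|z|^2\le C_1\lambda n$, at least $n/2$ indices have $z_i^2\le2C_1\lambda$. Each of these belongs to $R$ with probability at least $c/\sqrt\lambda$. Chernoff's bound proves the claim.

*Step 3: a one-dimensional gap.* On $[-1,0]$, consider the densities proportional to
$$e^{\theta x}\Lambda(x),\quad|\theta|\le1,\qquad\text{and}\qquad e^{\theta'x}\Phi(\alpha x+\alpha'),\quad\alpha>0,\ \ \theta',\alpha'\in\mathbb R .$$
We claim that their affinity is at most $e^{-c_0}$, for an absolute constant $c_0>0$.

Otherwise, by compactness in $\theta$, a sequence of densities of the second kind would converge in $L^1$ to a density of the first kind. A subsequence would converge almost everywhere. The function $\phi/\Phi$ is convex (Sampford, 1953), so the logarithms in the sequence have nonnegative third differences. The logarithm of the limit would inherit this property. But
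$$(\log\Lambda)'''=-\Lambda(1-\Lambda)(1-2\Lambda)<0\quad\text{on }(-1,0),$$
which is a contradiction.

*Step 4: moderate scales.* Let $|\log s|\le s_0$, and condition on $R$ and $\eta_{R^c}$. Let $\eta^\circ$ be $\eta$ with its coordinates in $R$ set to zero, and put $\theta=-K^{-1}\eta^\circ$. Under $f$, the conditional density on $[-1,0]^R$ is proportional to
$$\exp\{-\tfrac12\eta_R'(K^{-1})_{RR}\,\eta_R\}\prod_{i\in R}e^{\theta_i\eta_i}\Lambda(\eta_i).$$
The first factor lies in $[e^{-|R|/(2\lambda)},1]$. So this density is at most $e^{|R|/(2\lambda)}$ times the normalized product of the remaining factors. In the same way, the conditional density under $q_s$ is at most $e^{|R|/(2s\lambda)}$ times a product of densities of the second kind in Step 3. The conditional affinity is therefore at most
$$\exp\big\{C|R|/\lambda-c_0\,\#\{i\in R:|\theta_i|\le1\}\big\}.$$

Suppose that $|R|\ge c_1n/\sqrt\lambda$ and $|\eta^\circ|^2\le C_1\lambda n$, as is the case under (8). At most $|\theta|^2\le C_1n/\lambda$ indices have $|\theta_i|>1$, and this is at most $|R|/2$ when $\lambda_0$ is large. The conditional affinity is then at most $e^{-c_0|R|/4}$, again for $\lambda_0$ large. In all cases it is at most one.

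By Cauchy–Schwarz, $\mathrm{Aff}(f,q_s)^2$ is at most the posterior mean of the squared conditional affinity. Step 2 now gives
$$\mathrm{Aff}(f,q_s)^2\le3e^{-cn/\sqrt\lambda}.\tag{9}$$

*Step 5: mixing over the scale.* The density $f_v$ is log-concave, and $f_v(0)\ge2^{-n}\sup f_v$. Thus $f_v(tx)\ge2^{-n(1-t)}f_v(x)$ for $0\le t\le1$. Taking $t=\sqrt{s/s'}$ shows that $q_s\le3q_{s'}$ whenever $s\le s'\le se^{1/n}$.

Round $S$ up to the grid $\{e^{j/n}:j\in\mathbb Z\}$. This gives $q\le3\sum_jp_j\,q_{e^{j/n}}$ for some probabilities $p_j$. Subadditivity of the square root and Cauchy–Schwarz yield
$$\mathrm{Aff}(f,q)^2\le3\sum_j\mathrm{Aff}(f,q_{e^{j/n}})^2 .$$
Apply (9) to the $O(n)$ terms with $|j|\le ns_0$, and (7) to the others. ∎

### S.5 Proof of Theorem 5

**Proof of A.** By (5), it suffices to bound $\mathrm E\,g(d,V)/g(d,\kappa\mathbf 1)$ for every $d$. We have $(I+B)^{-1}\preceq I-B+B^2$ and $|Be|^2\le\lambda^{-1}\sum_ia_i^2V_i^2$. Together with $e'(I+B)^{-1}e\ge(1+b)^{-1}$, these give
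$$\frac n2\Big(b-\frac1\lambda\sum_ia_i^2V_i^2\Big)\le\log F(V)\le\frac{nb}2.\tag{10}$$

For the lower bound, Jensen's inequality and the concavity of $\log\det$ give
$$\log\mathrm E\,g(d,V)\ge-\tfrac12\log\det(I+\kappa K^{-1})+\frac{n\kappa|a|^2}2-\frac{n\,\mathrm EV_1^2}{2\lambda^2}.$$
By (10), the first two terms sum to at least $\log g(d,\kappa\mathbf 1)$. Finally, $\mathrm EV_1^2=7\pi^4/45<16$.

For the upper bound, note that $\det(I+B)^{-1/2}$ decreases in each $V_i$, while $b$ increases. The $V_i$ are independent, so the inequality of Harris (1960) gives
$$\mathrm E\,g(d,V)\le\mathrm E\det(I+B)^{-1/2}\cdot\mathrm E\exp(nb/2).$$
Since $\sum_i(na_i^2)^k\le\tau^{2k}$ and $\zeta(2)=\kappa/2$, the series in (2) yields
$$\mathrm E\exp(nb/2)=\prod_iM_\infty(\sqrt n\,a_i)\le e^{n\kappa|a|^2/2}\,M_\infty(\tau)\,e^{-\kappa\tau^2/2}.$$

As a function of $V_i$ alone, $\det\Sigma_V$ is proportional to $1+kV_i$. Here $k$ is a diagonal entry of the inverse of a matrix that dominates $K$, so $0<k\le1/\lambda$. Taylor's theorem and $\lambda>n\ge3$ give
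$$\mathrm E(1+kV_i)^{-1/2}\le(1+k\kappa)^{-1/2}+\tfrac38k^2\,\mathrm{Var}(V_1)\le(1+k\kappa)^{-1/2}\,(1+2.5/\lambda^2).$$
Replacing the $V_i$ by $\kappa$ one at a time, we obtain
$$\mathrm E\det(I+B)^{-1/2}\le e^{2.5n/\lambda^2}\det(I+\kappa K^{-1})^{-1/2}.$$
By (10), $\log F(\kappa\mathbf 1)\ge n\kappa|a|^2/2-n\kappa^2/(2\lambda^2)$. Since $2.5+\kappa^2/2<8$, the upper bound follows.

**Proof of B.** A diagonal $K$ gives $\mathrm{BF}=1$, and $n/\lambda^2\to0$. Hence part A gives $\inf\mathrm{BF}\to1$.

Now apply (6) to both links along the same designs, and apply Theorem 1.B to both links. This gives
$$M_{n,\lambda}/h(\kappa)\le\sup\mathrm{BF}\le M_{n,\lambda}\,e^{\kappa\tau^2/2}.$$
Since $h(\kappa)\to e^{\kappa\tau^2/2}$, both limits follow from Theorem 3.B and part A. ∎

### S.6 Proof of Theorem 6

Put $s=\lambda/2$ and $P=I-sK^{-1}$. The eigenvalues of $P$ lie in $[1/2,\rho]$, where $\rho=1-1/(2\Gamma)$. Splitting $K=(K-sI)+sI$ gives a Gibbs sweep that preserves the target:
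$$z\mid\eta\sim N_n(P\eta,sP),\qquad \eta_i\mid z\ \text{ independent, with density}\propto\phi_s(x-z_i)\psi(x).$$
Couple all starting points by using common Gaussian noise in the first update and common quantile levels in the second.

Each quantile of $\eta_i$ is nondecreasing in $z_i$, by monotone likelihood ratio. The density of $\eta_i-z_i$ is proportional to $\phi_s(t)\psi(t+z_i)$. Since $\psi$ is log-concave, its quantiles are nonincreasing in $z_i$. The quantiles of $\eta_i$ are thus 1-Lipschitz in $z_i$, and each sweep contracts Euclidean distances by the factor $\rho$.

We build a random map that preserves the target, in three stages.

1. *Bounding the state.* Make an independence Metropolis step. The proposal $\eta^*$ has independent coordinates with density $2\phi_{2\Gamma\lambda}(x)\psi(x)$, so $\mathrm E|\eta^*|^2=2n\Gamma\lambda$. The weight
$$W(\eta)=\exp\{-\eta'K^{-1}\eta/2+|\eta|^2/(4\Gamma\lambda)\}$$
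lies between $e^{-|\eta|^2/(2\lambda)}$ and $e^{-|\eta|^2/(4\Gamma\lambda)}$. After the step, every state satisfies $W(\eta)\ge W(\eta^*)$. Hence $|\eta|^2\le2\Gamma|\eta^*|^2$ and $|\eta-\eta^*|\le3\sqrt\Gamma\,|\eta^*|$.

2. *Contracting.* Run $k=\lceil2\Gamma\log(12\Gamma n^{3/2})\rceil$ sweeps. Every trajectory is now within $\Delta=3\sqrt\Gamma\rho^k|\eta^*|$ of the one started at $\eta^*$.

3. *Coalescing.* Run one more sweep, generating $z$ as follows. Put $x=(P/s)^{1/2}\eta$. Round each $x_i$ to the nearest point $\tilde x_i$ of an independent, uniformly shifted grid with spacing $2\ell_i$, where $\ell_i\sim\chi_3$. A uniform variable on $[-\ell_i,\ell_i]$ is marginally standard normal. So $z=(sP)^{1/2}\tilde x$ has the required law.

Call the map *certified* if, on the trajectory of $\eta^*$, no $x_i$ is within $\Delta/\sqrt s$ of a rounding boundary. A certified map is constant. Since $\mathrm E\,\ell_i^{-1}\le1$, certification fails with probability at most
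$$n\,\mathrm E\Delta/\sqrt s\le6\Gamma n^{3/2}\rho^k\le1/2 .$$

Generate independent maps $\Psi_1,\Psi_2,\dots$ until the first certified one, $\Psi_N$. Return the constant value of $\Psi_1\circ\dots\circ\Psi_N$. If $\eta_0$ is an independent draw from the target, then $\Psi_1\circ\dots\circ\Psi_j(\eta_0)$ has the target law for every $j$. It equals the output once $j\ge N$, so the output is exact. Finally, $\mathrm EN\le2$ and each sweep costs $O(n^2)$. ∎

**Singular $K$.** Let $\tilde\eta=A\beta+Z/\sqrt n$, with an independent $Z\sim N_n(0,I)$. Its prior covariance is $K+I/n$. Draw $\tilde\eta$ by Theorem 6 with this covariance and $\psi=\Lambda$. Then draw $\beta$ from its Gaussian conditional law given $\tilde\eta$. The result has density proportional to
$$\phi_\Omega(\beta)\prod_i\tilde\Lambda((A\beta)_i),\qquad\tilde\Lambda(x)=\mathrm E\,\Lambda(x+Z_1/\sqrt n).$$
Since $0\le(\log\Lambda)'\le1$ and $-1/4\le(\log\Lambda)''\le0$, we have $e^{-1/(8n)}\le\tilde\Lambda/\Lambda\le e^{1/(2n)}$. Accept $\beta$ with probability $e^{-1/8}\prod_i(\Lambda/\tilde\Lambda)((A\beta)_i)$. This probability lies in $[e^{-5/8},1]$, and an accepted value is an exact logit posterior draw.
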